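# A Short Convergence Proof for Progressive Hedging Based Branch-and-Bound with Convergent Node Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atakan and Sen (2018) combined Progressive Hedging (PH) with branch-and-bound to solve multi-stage mixed-integer stochastic convex programs. Their main result states that the global bounds of this method converge to the optimal value. Its principal hypotheses are that an optimum exists, the integer variables are bounded, nodes are selected by least lower bound, and the bounds at each node converge. We give a short proof under the same hypotheses, using the pigeonhole principle and one chain of inequalities. Accumulation points of the incumbents are optimal when the costs are lower semicontinuous, a condition that the original leaves unstated and that cannot be dropped. We also verify the hypothesis on node bounds for compact scenario sets and continuous costs, using a constraint qualification and projected candidate solutions.

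**Keywords.** mixed-integer stochastic convex programming; progressive hedging; branch-and-bound.

## 1. Introduction

Planning models that involve both discrete decisions and uncertain data are often too large to be solved in one piece. One remedy is to decompose them by scenario and enforce the relaxed constraints through branching. The methods of Carøe and Schultz (1999), Lulli and Sen (2004), and Barnett et al. (2017) are of this kind.

The PH-BAB algorithm of Atakan and Sen (2018) applies the Progressive Hedging (PH) algorithm of Rockafellar and Wets (1991) to the convex relaxation at each node. Because PH may converge only in the limit, nodes are solved partially and can be revisited infinitely often. Global convergence of this scheme is the main result of their paper (Proposition 4). Their proof treats the lower bounds by contradiction, distinguishing cases for the limit at one node and comparing it with a second node. It then gives a separate argument for the upper bounds, and appeals to the convergence theorem for PH to handle the incumbents. This suggests the following question:

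> *Can both limits be read off from a single node, without any convergence theory for PH?*

They can, by combining two established ideas. Comparing the global gap with the gap at the selected node is standard in global optimization (Horst and Tuy, 1990), where it is applied along infinite nested sequences of sets. Examining the sets that are selected infinitely often is the approach of stochastic branch-and-bound (Norkin, Ermoliev and Ruszczyński, 1998; Norkin, Pflug and Ruszczyński, 1998). We claim neither idea as new, and we use no theorem from these works.

To state the problem, let scenarios $s=1,\dots,S$ have probabilities $p_s>0$. Scenario $s$ has a nonempty closed convex set $C_s\subseteq\mathbb R^n$ and a proper convex cost $f_s$, which may take the value $+\infty$. A *policy* $X=(x_1,\dots,x_S)$ assigns a decision vector to each scenario. At every stage, the scenarios are partitioned into *bundles* whose members cannot yet be told apart. A policy is *nonanticipative* if its decisions at each stage agree within each bundle of that stage. Such policies form a subspace $\mathcal N$. With $n=n_r+n_z$, the problem is

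$$
\min\Big\{F(X)=\sum_{s=1}^S p_sf_s(x_s)\ \Big|\ X\in\mathcal N,\ \ x_s\in C_s\cap(\mathbb R^{n_r}\times\mathbb Z^{n_z})\ \ \forall s\Big\}. \tag{$\mathcal P$}
$$

We assume throughout that $\mathcal P$ has an optimal solution, with finite value $z^\star$.

The contributions of this note are as follows.

- We give a short, self-contained proof of the main result of Atakan and Sen (Theorem 1). It obtains both limits at once and uses no convex analysis. The assertion on accumulation points requires lower semicontinuous costs, and is false without them.
- Convergence of the node bounds is an explicit hypothesis of that result. We show by example that it is not automatic for the bounds proposed by Atakan and Sen, so their auxiliary Theorem 3 needs further assumptions.
- For compact scenario sets and continuous costs, under a constraint qualification, we verify this hypothesis for Lagrangian lower bounds and projected candidates (Corollary 1). The proof of Theorem 1 does not depend on this supplement.

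We recall PH in §2 and prove the main theorem in §3. The compact case is treated in §4, and §5 concludes. The examples appear in Appendix A.

## 2. Progressive Hedging

**The Algorithm** Equip the space of policies with the inner product $\langle X,Y\rangle=\sum_s p_s\,x_s\cdot y_s$ and its norm, and let $\mathcal Y=\mathcal N^\perp$. The orthogonal projection $\Pi$ onto $\mathcal N$ replaces each decision by its probability-weighted average over its bundle.

A *node* $\sigma$ is a box of bounds on the integer variables. Let $C_s^\sigma$ be the part of $C_s$ within these bounds, and put $C^\sigma=\times_s C_s^\sigma$. The nodal relaxation has the value

$$
z(\sigma)=\inf\{F(X)\mid X\in C^\sigma\cap\mathcal N\},
$$

and $\sigma$ is *feasible* if $C^\sigma\cap\mathcal N\ne\emptyset$. Given $\rho>0$, $\hat X^0\in\mathcal N$ and $\Lambda^0\in\mathcal Y$, the PH algorithm computes

$$
X^k=\operatorname*{argmin}_{X\in C^\sigma}\Big\{F(X)+\langle\Lambda^{k-1},X\rangle+\frac\rho2\|X-\hat X^{k-1}\|^2\Big\}, \tag{1}
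$$

$$
\hat X^k=\Pi X^k,\qquad \Lambda^k=\Lambda^{k-1}+\rho\,(X^k-\hat X^k). \tag{2}
$$

Problem (1) separates by scenario, and (2) keeps $\Lambda^k$ in $\mathcal Y$.

**Use of PH for Bounding** For $\Lambda\in\mathcal Y$, define

$$
D(\Lambda)=\inf\{F(X)+\langle\Lambda,X\rangle\mid X\in C^\sigma\}.
$$

The linear term vanishes on $\mathcal N$, so $D(\Lambda)\le z(\sigma)$. Gade et al. (2016) proposed evaluating such bounds at the PH multipliers, and Boland et al. (2018) record their convergence for two-stage linear problems over polytopes. For other first-order methods, Pivi et al. (2026) obtain valid node bounds by repairing infeasible iterates.

## 3. Convergence of PH with Branch and Bound

We keep the labels that Atakan and Sen give to the hypotheses of their Proposition 4. The first four concern the problem.

**A1.** Every subproblem (1) that arises can be solved in finitely many steps.

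**A2.** The integer variables are bounded.

**A3.** At an optimal solution $X^*$ of each feasible nodal relaxation, the only $\Lambda\in\mathcal Y$ for which every $-\lambda_s$ is normal to $C_s^\sigma$ at $x_s^*$ is $\Lambda=0$.

**A4.** Feasibility of a node can be decided in finite time.

By A2, we may take the root box $o$ to have the same finite integer bounds in every scenario, with $C_s^o=C_s$. Branching on a fractional value $v$ imposes the upper bound $\lfloor v\rfloor$ in one child and the lower bound $\lceil v\rceil$ in the other, throughout the bundle concerned. The bounds of a node are therefore integers that agree within bundles. In particular, the averages $\hat X^k$, $k\ge1$, satisfy them.

Algorithm 1 is their Algorithm 3. The nodes in $\mathcal H$ are called *open*, and $X_U$ is the *incumbent*.

**Algorithm 1: PH-BAB with Partial Solves**

```
 1  H ← {o},  z_L(o) ← −∞,  z_U ← +∞.
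 2  while H ≠ ∅ do
 3      Select a node σ and remove it from H.
 4      if σ is feasible then                       // otherwise fathom σ
 5          Run PH at σ. Record its last average X̂^σ and update z_L(σ).
 6          if z_L(σ) < z_U then                    // otherwise fathom σ
 7              if an integer variable is fractional in X̂^σ then
 8                  Branch on it and add both children to H.
 9              else
10                  Compute a candidate X_U^σ and its cost z_U(σ).
11                  if z_U(σ) < z_U then set (X_U, z_U) ← (X_U^σ, z_U(σ))
                        and fathom every τ in H with z_L(τ) ≥ z_U.
12                  Return σ to H.
13      z_L ← min{ z_L(τ) | τ in H }.
```

We make three conventions explicit.

- A candidate is a feasible policy of $\mathcal P$, as in the original proof. If none is found, $z_U(\sigma)=+\infty$.
- A child inherits the lower bound of its parent, and line 5 keeps the larger of the old and new bounds. This is needed only for monotonicity (see Remark 1).
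- If $\mathcal H$ becomes empty, we set $z_L=z_U$ and continue all sequences as constants.

The remaining hypotheses concern the implementation.

**A7.** Line 3 selects a node with the least lower bound.

**A8.** Each call to PH is stopped after finitely many iterations, by an iteration limit or a tolerance. The next call at that node resumes from the same state.

**A9.** The node bounds satisfy $z_L(\sigma)\le z(\sigma)\le z_U(\sigma)$, and both tend to $z(\sigma)$ if $\sigma$ is processed infinitely often.

Let $z_L^j$, $z_U^j$ and $X_U^j$ denote the values at the end of iteration $j$.

**Theorem 1** (Atakan and Sen (2018), Proposition 4). *Suppose that $\mathcal P$ has an optimal solution and satisfies **A1–A4**, and that Algorithm 1 follows **A7–A9**. Then*

$$
z_L^j\nearrow z^\star\qquad\text{and}\qquad z_U^j\searrow z^\star .
$$

*If the costs $f_s$ are lower semicontinuous, every accumulation point of $\{X_U^j\}$ is optimal for $\mathcal P$.*

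*Proof.* Let $I$ be the finite set of nonanticipative assignments of the integer variables in the root box. A fractional component of $\hat X^\sigma$ lies strictly between its integer bounds, so branching splits the assignments of $\sigma$ into two nonempty parts. The leaves of the tree, open or fathomed, thus always partition $I$, and at most $2|I|-1$ nodes are created.

Lines 6 and 11, together with $z_L(\sigma)\le z_U(\sigma)$, keep the bound of every open node at most $z_U$. Hence $z_L^j\le z_U^j$. A leaf $\tau$ containing an optimal policy is either open or was fathomed with $z_L(\tau)\ge z_U^j$. Either way, $z_L^j\le z_L(\tau)\le z^\star$. Since candidates are feasible,

$$
z_L^j\le z^\star\le z_U^j .
$$

Both sequences are monotone by construction, and they meet at $z^\star$ if the algorithm stops.

If it does not stop, some node $\sigma$ is selected infinitely often, and so passes through lines 10–12 on every visit. Whenever iteration $j+1$ selects it again, the bounds from its latest visit satisfy

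$$
z_L(\sigma)=z_L^j\le z^\star\le z_U^j\le z_U(\sigma), \tag{3}
$$

by A7 on the left and line 11 on the right. By A9, the two ends of (3) have a common limit, which must be $z^\star$. Thus $z_L^j$ and $z_U^j$ tend to $z^\star$ along these iterations, and by monotonicity along all iterations.

Finally, the feasible set of $\mathcal P$ is closed. An accumulation point $\bar X$ of the incumbents is therefore feasible, and lower semicontinuity gives $F(\bar X)\le\lim_j z_U^j=z^\star$. ∎

Assumptions A1, A4 and A8 serve only to make each iteration finite, and A3 is not used.

*Remark 1.* Suppose that line 5 overwrites the old bound, or that children start with the bound $-\infty$. Then $z_L^j$ need not be monotone, but both limits persist. Indeed, from some iteration on, every selected node is one of the finitely many that are selected infinitely often, and (3) applies to each of them. Likewise, line 4 may test only the individual sets $C_s^\sigma$, as in the original pseudocode, if A9 is read with $z(\sigma)=+\infty$ at infeasible nodes. The proof requires only that this test never discard a feasible node.

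*Remark 2.* The proof also gives an iteration bound. Suppose that every node returned to $\mathcal H$ after its $m$th visit has $z_U(\sigma)-z_L(\sigma)\le\varepsilon$. In any run of $(2|I|-1)m+1$ iterations, some node is selected $m+1$ times. By (3), $z_U^j-z_L^j\le\varepsilon$ for all $j\ge(2|I|-1)m$.

## 4. PH-BAB for Problems with Compact Scenario Sets

We now give a class of problems and bounds for which A9 can be verified. The next proposition is essentially known (Rockafellar and Wets, 1991; Boland et al., 2018). Its proof is a version of the usual decreasing-distance argument for the alternating direction method of multipliers (see Boyd et al., 2011), arranged so that one inequality also yields the lower bounds.

**Proposition 1.** *Assume **A1**. Suppose that the relaxation at $\sigma$ has an optimal solution $X^*$ of finite cost, and that $D(\Lambda^*)=z(\sigma)$ for some $\Lambda^*\in\mathcal Y$. Then $X^k-\hat X^k\to0$ and $F(X^k)\to z(\sigma)$. If $C^\sigma$ is bounded, then also $D(\Lambda^k)\to z(\sigma)$.*

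*Proof.* Put $Z^k=\hat X^k+\Lambda^k/\rho$ and $Z^*=X^*+\Lambda^*/\rho$. By (2), $Z^k=X^k+\Lambda^{k-1}/\rho$, so that

$$
d^k:=Z^k-Z^{k-1}=X^k-\hat X^{k-1}.
$$

In particular, $\langle\Lambda,X^k\rangle=\langle\Lambda,d^k\rangle$ for every $\Lambda\in\mathcal Y$. The optimality condition for (1) reads $F(X)\ge F(X^k)+\langle\Lambda^{k-1}+\rho d^k,X^k-X\rangle$ for $X\in C^\sigma$. Adding $\langle\Lambda^{k-1},X\rangle$ to both sides gives

$$
F(X^k)+\rho\langle d^k,Z^k-X\rangle\le F(X)+\langle\Lambda^{k-1},X\rangle\qquad\forall X\in C^\sigma. \tag{4}
$$

Taking $X=X^*$, and then using $D(\Lambda^*)=z(\sigma)$, we obtain

$$
\rho\langle d^k,Z^k-X^*\rangle\le z(\sigma)-F(X^k)\le\langle\Lambda^*,d^k\rangle. \tag{5}
$$

Hence $\langle d^k,Z^k-Z^*\rangle\le0$, which is equivalent to

$$
\|Z^k-Z^*\|^2+\|d^k\|^2\le\|Z^{k-1}-Z^*\|^2 .
$$

It follows that $\{Z^k\}$ is bounded and $d^k\to0$. The projection of $d^k$ onto $\mathcal Y$ is $X^k-\hat X^k$, which therefore tends to zero, and (5) gives $F(X^k)\to z(\sigma)$.

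If $C^\sigma$ is bounded, taking the infimum over $X$ in (4) yields $F(X^k)-c\|d^k\|\le D(\Lambda^{k-1})\le z(\sigma)$ for a constant $c$. This proves the last assertion. ∎

In particular, whenever such a pair $(X^*,\Lambda^*)$ exists, any positive tolerance on $X^k-\hat X^k$ in A8 is reached after finitely many iterations.

**Corollary 1.** *Suppose that $\mathcal P$ is feasible and satisfies **A1–A4**, that each $C_s$ is compact, and that each $f_s$ is finite and continuous on $C_s$. Let Algorithm 1 follow **A7** and **A8**, with at least one PH iteration per call. Use $D(\Lambda^k)$ in line 5. In line 10, use the policy nearest to $\hat X^\sigma$ among those in $C^\sigma\cap\mathcal N$ with the same integer components, if there is one. Then **A9** and all conclusions of Theorem 1 hold.*

*Proof.* Both bounds are valid, so it suffices to consider a node $\sigma$ that is processed infinitely often. Its relaxation attains its minimum by compactness. Let $X^*$ be a minimizer as in A3.

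Separate the disjoint convex sets $\{(X,t)\mid X\in C^\sigma,\ t\ge F(X)\}$ and $\mathcal N\times(-\infty,z(\sigma))$. This gives $\Lambda^*\in\mathcal Y$ and $\mu\ge0$, not both zero, with

$$
\mu F(X)+\langle\Lambda^*,X\rangle\ge\mu z(\sigma)\qquad\forall X\in C^\sigma .
$$

If $\mu=0$, then $\langle\Lambda^*,X-X^*\rangle\ge0$ on the product set $C^\sigma$, and A3 forces $\Lambda^*=0$ as well. We may therefore scale to $\mu=1$, so that $D(\Lambda^*)=z(\sigma)$. Proposition 1 now gives $z_L(\sigma)\to z(\sigma)$.

The averages $\hat X^k$ recorded at $\sigma$ satisfy the integrality restrictions. They are bounded, because $X^k\in C^\sigma$ and $X^k-\hat X^k\to0$. Take any subsequence of them that converges, say to $\bar X$. Then $\bar X\in C^\sigma\cap\mathcal N$, and eventually $\hat X^k$ has the same integer components as $\bar X$. From then on the candidate exists and is no farther from $\hat X^k$ than $\bar X$ is.

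Along this subsequence, both the candidates and $X^k$ thus converge to $\bar X$, and continuity gives $z_U(\sigma)\to F(\bar X)=\lim F(X^k)=z(\sigma)$. Every subsequence of the recorded averages has a convergent subsequence, so $z_U(\sigma)\to z(\sigma)$ along all visits. ∎

*Remark 3.* The corollary presumes that $D(\Lambda^k)$ and the projection in line 10 are computed exactly. The projection is a convex problem, but it couples the scenarios. Example 2 shows why $\hat X^\sigma$ itself cannot always serve as the candidate.

## 5. Conclusion

When the node bounds converge, global convergence of PH-BAB follows from the finiteness of the tree and from (3) at one node that is selected infinitely often. Convexity and the constraint qualification matter only in establishing the node bounds. We have done this for compact scenario sets and continuous costs, with projected candidates.

## Appendix A Examples

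All variables below are continuous, the only node is the root $o$, and $\rho=1$. In Examples 1 and 2, two equally likely scenarios share a single first-stage variable, and we write $\lambda=\lambda_1=-\lambda_2$. Both examples satisfy A1–A4; A3 holds because the optimum is interior to $C_2$. They show that each of the two limits claimed in Theorem 3 of Atakan and Sen (2018) can fail. Their Proposition 4 is unaffected, since it assumes A9.

**Example 1 (lower bounds).** Let $C_1=C_2=\mathbb R$, $f_1(x)=x$ and $f_2(x)=x^2/2$, so that $z(o)=-1/4$. Subproblem (1) gives

$$
x_1^k=\hat x^{k-1}-\lambda^{k-1}-1,\qquad x_2^k=(\hat x^{k-1}+\lambda^{k-1})/2 .
$$

From $\hat x^0=\lambda^0=0$, induction yields $\hat x^k=\lambda^k=2^{-k}-1$. The function $f_1(x)+\lambda^kx=2^{-k}x$ is unbounded below, so $D(\Lambda^k)=-\infty$ for every $k$.

**Example 2 (upper bounds).** Let $C_1=[0,1]$, $C_2=[-2,2]$, $f_1=0$ and $f_2(x)=(x+1)^2/2$. The optimum is $x=0$, and $z(o)=1/4$. Here $x_1^k$ is the projection of $\hat x^{k-1}-\lambda^{k-1}$ onto $C_1$, and $x_2^k$ is the projection of $(\hat x^{k-1}+\lambda^{k-1}-1)/2$ onto $C_2$. From $\hat x^0=-1$ and $\lambda^0=0$, induction yields

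$$
x_1^k=0,\qquad x_2^k=-2^{1-k},\qquad \hat x^k=-2^{-k},\qquad\lambda^k=1-2^{-k}.
$$

Thus $\hat x^k\notin C_1$ for every $k$. The upper bound of Atakan and Sen charges a constant $U\ge z(o)$ to each violated scenario. It therefore tends to $U/2+1/4\ge3/8>z(o)$.

**Example 3 (lower semicontinuity).** Take one scenario, with $C_1=\mathbb R^2$ and the proper convex cost

$$
f_1(u,v)=\begin{cases}u^2/2,&u>0,\\ v^2,&u=0,\\ +\infty,&u<0.\end{cases}
$$

The unique optimum is $(0,0)$, and $z^\star=0$. Starting from $(1,1)$, PH produces $\hat X^k=(2^{-k},1)$ and $\Lambda^k=0$. Use one PH iteration per call, the lower bound $D(0)=0$, and the candidate $\hat X^k$. Then A1–A4 and A7–A9 hold, but the incumbents converge to $(0,1)$, whose cost is $1$.
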